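# The Capacity of Tree Tensor and Step Controlled Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum neural networks (QNNs) with tree tensor (TT) and step controlled (SC) structures are known to avoid exponentially small gradients. Both have $2n-1$ angles on $n$ qubits. We ask how many random inputs with random labels they can fit, and we find sharp thresholds. The TT-QNN stores $2n\log_2 n$ labels when its inputs come from a shallow random encoding circuit, but only $n\log_2 n$ when they are amplitude encodings of random vectors. For inputs entangled within blocks of $k$ qubits, the threshold is $n\log_2(n^2/k)$. On these block inputs the SC-QNN, in its trainable regime, stores half as many. The same numbers are the sample sizes at which a learner can first beat guessing on every teacher network. We also determine the optimal training error above the threshold, and the VC dimensions of both networks with their leading constants.

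## 1 Introduction

A basic measure of a neural network is the number of random labels it can store. For a perceptron with $P$ weights the answer is $2P$ [2, 3], and it is the same for all inputs in general position.

For QNNs, much of the theory concerns gradients instead. Zhang, Hsieh, Liu and Tao [1] proved lower bounds on the gradient norms of the TT-QNN, which goes back to [4], and of the SC-QNN. They used the two networks as classifiers with two encodings: a shallow circuit and exact amplitude encoding. Their TT-QNN has since become a benchmark model [5].

The two networks have the same gates and the same number of parameters, so parameter counting cannot distinguish them. It cannot distinguish the two encodings either. In this work we ask whether the wiring and the encoding change how much data the classifier can fit. Each turns out to be worth a factor of two.

**Theorem 1.1 (Informal).** *The number of randomly labelled random inputs that can be classified without error has a sharp threshold at $(1+o(1))M$, where $M$ is as follows.*

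| Network | Input | $M$ |
|---|---|---|
| TT-QNN | encoding circuit of [1], with fixed depth and random angles | $2n\log_2 n$ |
| TT-QNN | independent random states on blocks of $k$ qubits | $n\log_2(n^2/k)$ |
| SC-QNN, $n_c=o(n)$ | independent random states on blocks of $k$ qubits | $\frac12 n\log_2(n^2/k)$ |

*Here $n_c$ counts the CNOT gates on the measured qubit. The case $k=n$ is amplitude encoding.*

The gradient bound of [1] for the SC-QNN is inverse polynomial for $n_c=O(\log n)$, so the last row covers that whole regime. Our contributions are the following.

- We prove that each network behaves like a collection of $2^{(1+o(1))M}$ almost uncorrelated classifiers. No real circuit with as many angles and the same readout exceeds the TT-QNN, on either product inputs or amplitude-encoded inputs.
- We deduce the storage threshold, the optimal training error above it, and a sharp threshold for learning a teacher.
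- We show that the VC dimension is $(2+o(1))n\log_2 n$ for the TT-QNN and $(n+n_c+o(n))\log_2 n$ for the SC-QNN.

Section 2 fixes notation and reviews earlier work. Section 3 states the capacity theorems, Section 4 applies them to classification, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminary

### 2.1 Notations

Throughout, $n$ is a power of two that tends to infinity. We write $\log$ for the binary logarithm, $H$ for the binary entropy, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. We set $\operatorname{sgn}0=1$.

The Pauli matrices are $X,Y,Z$. A *rotation* is the real gate $W(\theta)=e^{i\theta Y/2}$, which is the gate of [1] with its angle rescaled. The *Bloch vector* of a real qubit state is $(z,x)=(\langle Z\rangle,\langle X\rangle)$. A *real circuit* consists of fixed real orthogonal gates and of rotations, each with its own angle.

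### 2.2 Related Works

Circuits with $T$ trainable two-qubit gates have pseudo-dimension $O(T\log T)$ [6], and generalization error $O(\sqrt{T\log T/S})$ from $S$ examples [7]. Similar bounds hold for tensor networks [8]. A recent report shows that the order $T\log T$ is attained by specially built circuits on chosen inputs [9, Section 10.30.1]. These results concern worst-case inputs and hold up to constants, so they cannot detect either factor of two in Theorem 1.1.

For random labels, Ref. [10] bounds the capacity of a QNN by the information in its parameters, and Ref. [11] shows that QNNs can fit such labels. Capacities of quantum perceptrons have been computed by Gardner's statistical-physics approach [12, 13]. We know of no earlier proof of a sharp storage threshold for the networks considered here.

The closest classical model is the tree parity machine. Replica calculations predict about $\log K$ labels per weight for $K$ hidden units [14], and an error given by Shannon's rate-distortion curve [15]. Our lower bounds use this parity mechanism.

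Several tools are also borrowed. Lemma A.1 is a mixed-degree form of Warren's bound [16]. The passage from covering numbers to learning follows [18, 19]. The doubling step in Appendix E comes from covering codes [20].

## 3 Quantum Neural Networks and Their Capacity

### 3.1 The Two Structures

Both circuits begin with a *first layer* of one rotation per qubit, and continue with $n-1$ steps. A *step* $c\to t$ is a CNOT with control $c$ and target $t$, followed by a rotation on $t$. Qubit $c$ is never used again.

- The TT-QNN on $n\ge2$ qubits consists of a TT-QNN on each half, followed by the step $n/2+1\to1$.
- The SC-QNN, for $1\le n_c\le n-1$, first performs the steps $q+1\to q$ for $q=n-1,\dots,n_c+1$. It then performs $q\to1$ for $q=n_c+1,\dots,2$. We call the qubits $q>n_c$ the *chain*.

For a circuit $V(\theta)$, define

$$O(\theta)=V(\theta)^TZ_1V(\theta),\qquad F(\theta,\rho)=\operatorname{Tr}[O(\theta)\rho],\qquad h_{\theta,b}(\rho)=\operatorname{sgn}\big(F(\theta,\rho)+b\big).$$

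The objective function of [1] is $(1+F)/2$, and the functions $h_{\theta,b}$ are its classifiers, with labels $\pm1$.

Conjugation by a CNOT sends $Z_t$ to $Z_tZ_c$ and fixes $X_t$. On a product input, the two qubits entering a step are uncorrelated. The Bloch vector of the target therefore evolves by

$$\text{CNOT: }(z,x)\mapsto(z_cz,\ x),\qquad W(\theta):\ (z,x)\mapsto(z\cos\theta+x\sin\theta,\ x\cos\theta-z\sin\theta).\tag{1}$$

### 3.2 The Quantum Input Models

We consider two families of input distributions.

**The encoding circuit $\nu_L$.** Start from $|1\rangle^{\otimes n}$ and apply $2L+1$ layers of rotations with independent uniform angles. Between them are $2L$ alternating layers of nearest-neighbour CZ gates on a ring. This is the distribution in [1, Theorem 3.2].

**Block amplitude encoding $\mu_k$.** Let $k\le n$ be a power of two, which may depend on $n$. Divide the qubits into $n/k$ consecutive blocks. Give each block an independent, uniformly random unit vector in $\mathbb R^{2^k}$. Thus $\mu_1$ is a random product state, and $\mu_n$ is the amplitude encoding of a Gaussian vector.

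### 3.3 The Capacity

Fix an input distribution. The *distance* between two classifiers is the probability that they disagree on a random input. A set of classifiers is *$\eta$-separated* if all its distances exceed $\eta$. It is a *code* if $|\mathbb E\,hh'|\le n^{-2}$ for all distinct members $h,h'$.

We say that a network has **capacity** $M=M(n)$ if, for all fixed $\tau,\eta>0$ and all large $n$:

- **(L)** its classifiers contain a code of size at least $2^{(1-\tau)M}$;
- **(U)** every $\eta$-separated set of its classifiers has size at most $2^{(1+\tau)M}$.

The definition requires the same count at every fixed resolution $\eta<1/2$, so the existence of a capacity is part of the next theorem.

**Theorem 3.1.**

1. *On $\mu_k$, the TT-QNN has capacity $n\log(n^2/k)$.*
2. *On $\nu_L$ with $L$ fixed, the TT-QNN has capacity $2n\log n$.*
3. *On $\mu_k$, the SC-QNN with $n_c=o(n)$ has capacity $\frac12n\log(n^2/k)$.*
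4. *Every real $n$-qubit circuit with $2n-1$ rotations and readout $Z_1$ satisfies (U) with $M=2n\log n$ on every distribution, and with $M=n\log n$ on $\mu_n$.*

The formula has a simple interpretation. Suppose that every angle moves by about $r$. Within an entangled block the effects add in quadrature, and the block's sign flips with probability about $r\sqrt k$. The network can multiply the signs of the $n/k$ blocks, and then these probabilities add. Each angle is thus resolved to precision $\sqrt k/n$ and carries $\frac12\log(n^2/k)$ bits.

Almost all $2n$ angles of the TT-QNN reach this precision simultaneously. In the SC-QNN, the step angles of the chain act only through the coefficients of a linear combination, and they contribute nothing at leading order.

For worst-case inputs, the parameter $n_c$ interpolates between the two networks. Recall that the VC dimension is the largest number of inputs on which all labellings can be realized.

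**Theorem 3.2.** *On any set of input states that contains the real product states,*

$$\mathrm{VC}(\mathrm{TT})=(2+o(1))\,n\log n,\qquad \mathrm{VC}(\mathrm{SC})=(n+n_c+o(n))\log n,$$

*uniformly in $1\le n_c\le n-1$.*

## 4 Application: Thresholds for Binary Classification

In this section, the network, the distribution and $M$ are as in part 1, 2 or 3 of Theorem 3.1. The training set has $S$ independent inputs, where $S/M\to\lambda\in(0,\infty)$.

### 4.1 Random Labels

**Theorem 4.1.** *Let the labels be uniform signs, independent of each other and of the inputs. Let $\mathrm{err}$ be the smallest fraction of training errors over all $(\theta,b)$.*

1. *If $\lambda<1$, then $\Pr[\mathrm{err}=0]\to1$.*
2. *If $\lambda>1$, then $\mathrm{err}$ converges in probability to the root $\varepsilon\in(0,\frac12)$ of $1-H(\varepsilon)=1/\lambda$.*

This is the precise form of Theorem 1.1. For example, take the TT-QNN and $S=1.99\,n\log n$. With the encoding circuit it fits all the labels. With amplitude encoding, its best training error is about $11\%$.

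### 4.2 Labels from a Teacher

Now let the labels be produced by an unknown classifier of the same network, called the teacher. The test error of a predictor is its distance from the teacher.

**Theorem 4.2.**

1. *If $\lambda<1$, there is a distribution of teachers for which the test error of every learning rule converges in probability to $\frac12$. This holds even if the rule receives classical descriptions of the inputs.*
2. *If $\lambda>1$, then for every teacher, with probability tending to one, all classifiers of the network that fit the training set have test error at most $1-2^{-1/\lambda}+o(1)$. This bound is below $\frac12$.*

Thus the TT-QNN needs twice as many examples with the shallow encoding as with amplitude encoding before any generalization can be guaranteed.

## 5 Conclusions

The capacity of the networks of [1] exceeds their parameter count by a logarithmic factor. Its leading constant is set by the wiring and by the range of entanglement in the input.

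The results concern exact expectation values and the existence of parameters. The outputs in our constructions are typically exponentially small, so the results do not give the capacity at a finite number of measurements. Nor do they say that gradient descent finds these parameters. We have not determined the capacity of the SC-QNN on $\nu_L$, or on $\mu_k$ when $n_c$ is proportional to $n$.

---

Appendix A collects the general lemmas. Appendices B–D prove Theorem 3.1, Appendix E proves Theorem 3.2, and Appendix F proves the results of Section 4.

## A Technical Lemmas

Lemmas A.1–A.3 serve the upper bounds, and Lemmas A.4–A.6 serve the lower bounds.

A family of classifiers has *type $(a,c)$* if $F+b$ depends on the parameters only through $a$ angles and a vector $v\in\mathbb R^c$, in the following way. For each input, it is a trigonometric polynomial of degree at most one in each angle, and it is affine in $v$. In particular, a circuit with $P$ rotations has type $(P,1)$.

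**Lemma A.1.** *On any $m$ inputs, a family of type $(a,c)$ realizes at most*

$$4^{a+c}\binom{m+1+a+c}{a+c}(2a+2)^a$$

*labellings. If $a+c\le3n$, the logarithm of this number is at most $a\log n+O(n\log\log n)$ for $m=O(n\log n)$, and is $O(n\log n)$ for $m\le2n^2$.*

*Proof.* Choose one witness for each labelling. Substitute $u_i=\tan((\theta_i-\theta_i^0)/2)$, with $\theta^0$ chosen so that no witness is at a pole, and multiply by $\prod_i(1+u_i^2)$. This gives polynomials $p_1,\dots,p_m$ of degree at most $D=2a+2$ in $u$ and at most one in $v$.

After adding a small positive constant to each polynomial, none vanishes at a witness and the labellings are unchanged. Let $p_0=R-\|u\|^2-\|v\|^2$ be positive at all witnesses. The witnesses then lie in distinct bounded components of $\{p_0\cdots p_m\ne0\}$.

Put $\Phi=\sum_{j=0}^m\ln|p_j|$. By Sard's theorem, $\nabla\Phi$ has a regular value $e$. The function $\Phi-e\cdot(u,v)$ attains a maximum in each of these components. Each maximum gives a solution of the square system

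$$w_jp_j=1\quad(0\le j\le m),\qquad \sum_jw_j\nabla p_j=e.$$

The solution is nonsingular, because eliminating $w$ from the Jacobian leaves the Hessian of $\Phi$.

Every equation has degrees at most $D,2,1$ in $u,v,w$, respectively. By the multihomogeneous Bézout theorem [17], such a system has at most

$$\frac{(a+c+m+1)!}{a!\,c!\,(m+1)!}\,D^a2^c$$

nonsingular solutions. This gives the bound. The two estimates follow from $\binom Nt\le(eN/t)^t$. ∎

**Lemma A.2.** *Let $A$ be a real symmetric matrix whose eigenvalues all have multiplicity at least four. Let $A(\theta)=U(\theta)^TAU(\theta)$, where $U$ is a real circuit with $d$ rotations. Let $\psi$ be a uniform real unit vector and let $\delta$ be uniform in $[-r,r]^d$. For all $\theta$ and $t>0$,*

$$\Pr\big[\operatorname{sgn}\psi^TA(\theta)\psi\ne\operatorname{sgn}\psi^TA(\theta+\delta)\psi\big]\le3\big(tr\sqrt d+e^{-t}\big).$$

*Proof.* We may assume $\|A\|_F=1$ and replace $\psi$ by a standard Gaussian vector $g$. Let the eigenvalues $\lambda_i$ have multiplicities $m_i\ge4$. By Bernoulli's inequality, the characteristic function of $g^TA(\theta)g$ has modulus

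$$\prod_i(1+4u^2\lambda_i^2)^{-m_i/4}\le\prod_i(1+m_iu^2\lambda_i^2)^{-1}\le(1+u^2)^{-1}.$$

The density of $g^TA(\theta)g$ is therefore at most $1/2$.

The matrix $\Delta=A(\theta+\delta)-A(\theta)$ is traceless. Diagonalize it and use $\mathbb Ee^{u(g_1^2-1)}\le e^{2u^2}$ for $|u|\le1/4$. This gives

$$\Pr_g\big[|g^T\Delta g|>4t\|\Delta\|_F\big]\le2e^{1/8-t}.$$

For fixed $\delta$, the sign thus changes with probability at most $4t\|\Delta\|_F+3e^{-t}$.

Conjugation by $W(\delta_i)$ on qubit $q$ fixes matrices that commute with $Y_q$. On average, it multiplies matrices that anticommute with $Y_q$ by $\mathbb E\cos\delta_i\ge1-r^2/6$. Telescoping over the independent $\delta_i$ gives $\|\mathbb E\Delta\|_F\le dr^2/6$. Since both matrices have norm one,

$$\mathbb E\|\Delta\|_F^2=-2\operatorname{Tr}[A(\theta)\,\mathbb E\Delta]\le dr^2/3.$$

Averaging over $\delta$ completes the proof. ∎

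**Lemma A.3.** *Fix $\eta>0$. Let $\mathcal N$ be an $\eta$-separated set of classifiers of a circuit with at most $2n$ angles, and let $a+c\le3n$.*

*(a) If the family has type $(a,c)$, then $\log|\mathcal N|\le a\log n+O(n\log\log n)$ on every distribution.*

*(b) On $\mu_k$, let a set $B$ of angles be divided among some of the blocks, with at most $2k$ per block. Assume the following.*

- *For each such block, fixing all other parameters and all other blocks' states leaves $F+b=\psi^TU^TAU\psi$ as in Lemma A.2. Here $\psi$ is the block's state, and the block's angles are those of $U$.*
- *Fixing the angles in $B$ leaves a family of type $(a,c)$.*

*Then*

$$\log|\mathcal N|\le\tfrac12|B|\log(n^2/k)+a\log n+O(n\log\log n).$$

*Proof.* Both bounds are eventually below $6n\log n$, so by passing to a subset we may assume $|\mathcal N|\le n^{6n}$. Consider an $(\eta/2)$-separated set of at most this size, and draw $m=\lceil24\eta^{-1}n\ln n\rceil$ inputs. The probability that some pair agrees on all of them is at most $\frac12n^{12n}e^{-m\eta/2}<1$. Hence the set realizes distinct labellings on some $m$ inputs. Lemma A.1 now gives (a).

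For (b), let $R=\lceil(n/\sqrt k)\log^2n\rceil$. Round the angles in $B$ to a uniformly shifted grid of spacing $2\pi/R$. For each fixed classifier, the rounding error is uniform in $[-\pi/R,\pi/R]^B$.

Round one block at a time, and apply Lemma A.2 with $t=2\ln n$ conditionally on the other blocks. The expected distance between the classifier and its rounding is at most

$$\frac{3n}{k}\left(\frac{2\pi\sqrt{2k}\,\ln n}{R}+\frac1{n^2}\right)=O(1/\log n).$$

By Markov's inequality, some shift moves at least half of $\mathcal N$ by at most $\eta/4$. These roundings are $(\eta/2)$-separated. By the first paragraph and Lemma A.1, each of the $R^{|B|}$ grid points accounts for at most $2^{a\log n+O(n\log\log n)}$ of them. ∎

**Lemma A.4.** *Let $O,O'$ be real symmetric traceless matrices of size $N=2^k$, with $O^2=O'^2=I$. For a uniform real unit vector $\psi$, put*

$$q=\operatorname{Tr}[OO']/N,\qquad \kappa=\mathbb E\,\operatorname{sgn}(\psi^TO\psi)\operatorname{sgn}(\psi^TO'\psi).$$

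*Then*

$$|\kappa|\le\min\Big\{1-\tfrac12\sqrt{1-|q|},\ \ |q|+2/\sqrt N\Big\}.$$

*Consequently, if $|q|\le e^{-c\delta^2}$ with $c>0$ and $0\le\delta\le3\sqrt k$, then $|\kappa|\le e^{-c'\delta}$, where $c'>0$ depends only on $c$.*

*Proof.* By Jordan's lemma, $\mathbb R^N$ splits orthogonally into common eigenlines and planes on which both matrices are reflections. Both traces vanish, so the eigenlines can be paired with opposite eigenvalues for both matrices. We obtain $J=N/2$ planes on which

$$O=Z,\qquad O'=Z\cos\phi_j+X\sin\phi_j.$$

In particular $q=J^{-1}\sum_j\cos\phi_j$.

Replace $\psi$ by a standard Gaussian vector. For a standard Gaussian $g\in\mathbb R^2$, the pair $(g^TZg,g^TXg)$ has characteristic function $(1+4\|u\|^2)^{-1/2}$. It therefore has the law of $2\zeta(\xi,\xi')$, where $\zeta,\xi,\xi'$ are independent standard Gaussians.

Use this representation in every plane. Conditionally on $\zeta_1,\dots,\zeta_J$, the two quadratic forms are centered and jointly Gaussian, with correlation

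$$Q=\sum_j\omega_j\cos\phi_j,\qquad\omega_j=\zeta_j^2/\|\zeta\|^2.$$

Sheppard's formula gives $\kappa=\frac2\pi\mathbb E\arcsin Q$. The weights satisfy

$$\mathbb E\omega_j=\frac1J,\qquad\mathbb E\omega_i\omega_j=\frac{1+2\cdot\mathbf 1_{i=j}}{J(J+2)}.$$

Thus $\kappa^2\le\mathbb EQ^2\le q^2+4/N$, which gives the second bound.

The same moments show that $D=1-Q\ge0$ satisfies $\mathbb ED^2\le3(\mathbb ED)^2$. Hölder's inequality then gives $\mathbb E\sqrt D\ge\sqrt{(1-q)/3}$. Since $\arccos Q\ge\sqrt{2D}$,

$$1-\kappa\ge\frac2\pi\sqrt{\frac23}\,\sqrt{1-q}\ge\frac12\sqrt{1-q}.$$

Applying this also to $-O'$ gives the first bound.

For the last assertion, note that $2/\sqrt N\le2\cdot2^{-\delta^2/18}$. The second bound is therefore at most $e^{-\delta}$ once $\delta\ge\delta_0(c)$. For $\delta\le\delta_0(c)$, the first bound is at most $1-c'\delta$. ∎

Let $\mathcal X$ be a product of spheres of positive dimension, with the uniform measure. We call a real analytic function $G$ on $\mathbb R^d\times\mathcal X$ *regular* if there are points $\psi_1,\dots,\psi_d\in\mathcal X$ such that:

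- $G(0,\psi_j)=0$ and $\nabla_\psi G(0,\psi_j)\ne0$ for every $j$;
- the vectors $\nabla_\theta G(0,\psi_j)$ are linearly independent.

**Lemma A.5.** *If $G$ is regular, there are $r_0,c>0$ such that, for $\theta,\theta'\in[-r_0,r_0]^d$, we have $G(\theta,\psi)\neq0$ almost surely and*

$$0\le\mathbb E\operatorname{sgn}G(\theta,\psi)\operatorname{sgn}G(\theta',\psi)\le e^{-c\|\theta-\theta'\|}.$$

*Proof.* For small $\theta$, the analytic function $G(\theta,\cdot)$ is not identically zero, so it is almost surely nonzero. By dominated convergence, the correlation tends to one as $\theta,\theta'\to0$. This gives the left inequality.

Near $\psi_j$, choose coordinates $(t,w)$ with $\partial_tG>0$. By the implicit function theorem, in a fixed coordinate box and for small $\theta$, the sign of $G$ is that of $t-t_j(\theta,w)$. The graph of $t_j$ stays inside the box.

The vectors $v_j=\nabla_\theta t_j(0,0)$ are linearly independent. Hence $\max_j|v_j\cdot e|\ge2c_0\|e\|$ for some $c_0>0$ and all $e$. Shrink $r_0$ and the range of $w$ until $\|\nabla_\theta t_j-v_j\|\le c_0$ throughout. For any $\theta,\theta'$, some $j$ then satisfies

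$$|t_j(\theta,w)-t_j(\theta',w)|\ge c_0\|\theta-\theta'\|\quad\text{for all }w.$$

The signs differ between these two graphs. That region has measure at least $c_1\|\theta-\theta'\|$ for a constant $c_1>0$, so the correlation is at most $1-2c_1\|\theta-\theta'\|$. ∎

**Lemma A.6.** *Suppose a family of classifiers almost surely has the form $\prod_{i=1}^Kg_i(\theta_i,\psi_i)$, with independent $\psi_i$, signs $g_i$, parameters $\theta_i\in[-r_0,r_0]^d$ and $Kd\le2n$. Suppose that*

$$|\mathbb E\,g_i(\theta_i,\psi_i)g_i(\theta_i',\psi_i)|\le e^{-c\|\theta_i-\theta_i'\|}.$$

*Then the family contains a code $\mathcal C$ with*

$$\log|\mathcal C|\ge Kd\log(K\sqrt d)-O_{c,r_0}(n\log\log n).$$

*Proof.* Take a maximal set of parameters at mutual distance at least $\Delta=2c^{-1}\ln n$ in the norm $\sum_i\|\theta_i\|$. Correlations multiply, so this set is a code.

The Euclidean unit ball in $\mathbb R^d$ has volume $V_d\le(2\pi e/d)^{d/2}$. With $t=Kd/\Delta$, a ball of radius $\Delta$ in our norm has volume at most

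$$e^{t\Delta}\Big(\int_{\mathbb R^d}e^{-t\|u\|}du\Big)^K=e^{Kd}\big(d!\,V_d\,t^{-d}\big)^K\le\Big(\frac{12\Delta}{K\sqrt d}\Big)^{Kd}.$$

By maximality, the balls around the code cover a cube of volume $(2r_0)^{Kd}$. ∎

## B The Proof of Theorem 3.1: the TT Part

We prove parts 1 and 4.

**Upper bound.** A circuit with $2n-1$ rotations has type $(2n-1,1)$. Lemma A.3(a) gives (U) with $M=2n\log n$ on every distribution. This also settles (U) in part 1 when $k\le\log n$.

For $k>\log n$, assign to each block the $2k-1$ angles of the sub-network on that block. Only the first qubit of the block is used afterwards. With everything else fixed, we therefore have

$$F+b=\psi^TU^T(A'\otimes I^{\otimes(k-1)})U\psi$$

for a real symmetric $2\times2$ matrix $A'$. All multiplicities are at least four. Fixing the assigned angles leaves type $(n/k-1,1)$, so Lemma A.3(b) gives

$$\log|\mathcal N|\le n\log(n^2/k)+O(n\log\log n).$$

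When $k=n$, this argument uses only that $U$ is a real circuit and that $A=Z_1+bI$. This completes part 4.

**Lower bound.** Fix a power of two $s$, and divide the qubits into consecutive *cells* of size $s$. Set the bias and all angles outside the cells' sub-networks to zero. Then

$$O=O_s(\theta_1)\otimes\cdots\otimes O_s(\theta_{n/s}),\tag{2}$$

where $O_s$ is the observable of the $s$-qubit TT-QNN. Constants below may depend on $s$.

*Case $k\le s$.* The cells have independent inputs, and $F$ is the product of their outputs. By Lemma B.1 below, each output is regular on the product of the cell's $s/k$ spheres. Apply Lemmas A.5 and A.6 with $K=n/s$ and $d=2s-1$.

*Case $k>s$.* Lemma B.1 shows that the partial derivatives of $O_s$ at zero are linearly independent. On a small cube $[-r_0,r_0]^{2s-1}$ with $r_0\le1$, it follows that $\|O_s(\theta)-O_s(\theta')\|_F\ge c_0\|\theta-\theta'\|$. After shrinking the cube,

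$$2^{-s}\operatorname{Tr}[O_s(\theta)O_s(\theta')]=1-2^{-s-1}\|O_s(\theta)-O_s(\theta')\|_F^2\in\big[0,\ e^{-c\|\theta-\theta'\|^2}\big].$$

Normalized traces multiply under tensor products. The same bound therefore holds for the observable of a whole block, which has $d=(2-1/s)k$ free angles. Their cube has diameter at most $3\sqrt k$. Apply Lemmas A.4 and A.6 with $K=n/k$.

In both cases we obtain a code with

$$\log|\mathcal C|\ge\Big(1-\frac1{2s}\Big)n\log(n^2/k)-O_s(n\log\log n).$$

Since $s$ is arbitrary, (L) follows. ∎

It remains to prove the lemma used above.

**Lemma B.1.** *For the $s$-qubit TT-QNN, there are $2s-1$ real product states $\psi$ with $F(0,\psi)=0$ and linearly independent gradients $\nabla_\theta F(0,\psi)$. At each of them, rotating one input qubit changes $F(0,\psi)$ to first order.*

*Proof.* Let qubit $q$ be the target of $p$ steps, and denote the angles on its wire by $\theta_{q,0},\dots,\theta_{q,p}$ in time order. For $0\le j\le p$, define a state $\psi_{q,j}$ as follows:

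- qubit $q$ is $|+\rangle$;
- if $j\ge1$, the control of the $j$-th step into $q$ is $|1\rangle$;
- all other qubits are $|0\rangle$.

Since $O_s(0)=Z^{\otimes s}$, the output vanishes on $\psi_{q,j}$, and rotating qubit $q$ changes it to first order.

Now vary one angle at a time and use (1). Every wire other than $q$ has $x=0$. A rotation there multiplies $z$ by a cosine, so the output remains zero.

The rotation $\theta_{q,i}$ gives wire $q$ the coordinate $z=\sin\theta_{q,i}$. Later steps multiply this value by $-1$ if $i<j$ and by $1$ otherwise. The gradient is thus supported on wire $q$, where it equals

$$(\underbrace{-1,\dots,-1}_{j},1,\dots,1).\tag{3}$$

These $p+1$ vectors are linearly independent. Taking all wires together proves the lemma. ∎

## C The Proof of Theorem 3.1: the Encoding Circuit

Part 4 gives (U). For (L), the difficulty is that neighbouring cells are now entangled. We decouple them by making the network ignore a few qubits in each cell.

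Fix powers of two $s>s_0>4L$, and start from (2). In each cell, consider the sub-network on the last $s_0$ qubits. Fix its last angle at $\pi/2$ and its other angles at zero. Its observable becomes $X\otimes I^{\otimes(s_0-1)}$, and its output qubit is next used as a control.

Each cell observable now has $d=2(s-s_0)$ free angles and acts trivially on its last $s_0-1\ge4L$ qubits. The backward light cone of an interval grows by at most $2L$ sites on each side in the encoding circuit. The light cones of different cell observables are therefore disjoint. Consequently

$$F=\prod_{i=1}^{n/s}G(\theta_i,\beta_i),$$

where the $\beta_i$ are independent uniform points of a torus, and $G$ does not depend on $n$ for large $n$.

If all encoding angles outside the last layer vanish, the last layer can prepare any real product state and rotate any one of its qubits. Use the states of Lemma B.1 for the first $s-s_0$ wires of the cell. On the qubit that carries $X$, replace $|0\rangle,|1\rangle$ by $|+\rangle,|-\rangle$. That qubit then supplies the same control value as before, so the gradients are again (3).

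Thus $G$ is regular. Lemmas A.5 and A.6 give a code with

$$\log|\mathcal C|\ge2(1-s_0/s)\,n\log n-O_{s,L}(n\log\log n).$$

Taking $s$ large proves part 2. ∎

## D The Proof of Theorem 3.1: the SC Part

Let $\tilde Z_q,\tilde X_q$ be the Pauli matrices conjugated by the first-layer rotation of qubit $q$. Let $\alpha_q$ be the angle of the chain step $q+1\to q$. The observable passed on by chain qubit $q$ satisfies

$$C_n=\tilde Z_n,\qquad C_q=\cos\alpha_q\,\tilde Z_qC_{q+1}+\sin\alpha_q\,\tilde X_q.\tag{4}$$

Moreover $O=A_0\otimes I+A_1\otimes C_{n_c+1}$. The matrices $A_0,A_1$ act on the first $n_c$ qubits and depend only on the $2n_c$ angles on those wires.

Unrolling (4) gives

$$C_{n_c+1}=\sum_{q=n_c+1}^{n-1}v_q\,\tilde Z_{n_c+1}\cdots\tilde Z_{q-1}\tilde X_q+v_n\,\tilde Z_{n_c+1}\cdots\tilde Z_n,$$

where the vector $v$ depends only on the angles $\alpha_q$. Counting the bias as one more linear variable, we conclude that

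$$\text{the SC-QNN has type }(n+n_c,\ n-n_c+1).\tag{5}$$

**Upper bound.** For $k\le\log n$, use (5) and Lemma A.3(a).

For $k>\log n$, let $B$ consist of the first-layer angles of all blocks that contain at least three chain qubits. Then $|B|\le n$. Fixing $B$ leaves at most $2n_c+2=o(n)$ angles in (5).

Consider one of these blocks, with chain qubits $q_1,\dots,q_2$. Fix the other blocks' states. If $q_2<n$, this replaces $C_{q_2+1}$ by a number. By (4), $C_{q_1}$ becomes a linear combination $\Gamma$ of the strings

$$\tilde Z_{q_1}\cdots\tilde Z_{q-1}\tilde X_q\quad(q_1\le q\le q_2),\qquad\tilde Z_{q_1}\cdots\tilde Z_{q_2}.$$

These strings anticommute in pairs. Hence $\Gamma$ is traceless and $\Gamma^2$ is a multiple of the identity. Since $\Gamma$ acts on at least three qubits, its eigenvalues have multiplicity at least four.

The quadratic form $F+b$ on the block has matrix $A_0'\otimes I+A_1'\otimes\Gamma$. Here $A_0',A_1'$ act on the block's qubits outside the chain, and are scalars if there are none. Diagonalizing $\Gamma$ shows that this matrix also has all multiplicities at least four. Lemma A.3(b), with $U$ the block's first layer, now gives (U).

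**Lower bound.** Set the bias and all step angles to zero, so that $O=\tilde Z_1\cdots\tilde Z_n$. Restrict the first-layer angles to $[-\frac12,\frac12]$. The normalized overlap of two observables on a block is

$$\prod_q\cos(\theta_q-\theta_q')\in\big[0,\ e^{-\|\theta-\theta'\|^2/2}\big].$$

Lemmas A.4 and A.6, with $K=n/k$ and $d=k$, give a code with $\log|\mathcal C|\ge\frac12n\log(n^2/k)-O(n\log\log n)$. This proves part 3. ∎

## E The Proof of Theorem 3.2

By Lemma A.1, a family of type $(a,c)$ with $a+c\le3n$ cannot realize all labellings of $a\log n+Cn\log\log n$ inputs, for a large constant $C$. The type $(2n-1,1)$ and the type in (5) give the upper bounds.

For the lower bounds, we first reduce the problem to finding a code. Set $b=0$. Call a qubit *plain* if it enters $F$ only as a factor $z\cos\theta+x\sin\theta$, where $(z,x)$ is its input and $\theta$ is its first-layer angle. Reserve $r=2\log n$ plain qubits. Suppose the remaining factor of $F$ is almost surely nonzero and provides a code of size $2^{m+2}$ on some distribution of real product states, with $m=O(n\log n)$. We claim that the VC dimension is at least $m$.

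By Lemma F.1 below with $\varepsilon=0$, there are $m$ inputs with nonzero outputs on which the code realizes at least half of all labellings. Let $\mathcal U\subseteq\{\pm1\}^m$ be the set of missing labellings.

For any $v\in\{\pm1\}^m$, give a reserved qubit the Bloch vector $(1,v_i)/\sqrt2$ in the $i$-th input. Setting its angle to $0$ leaves a labelling unchanged, while $\pi/2$ multiplies it coordinatewise by $v$. Only labellings in $\mathcal U\cap v\mathcal U$ remain missing.

For uniform $v$, the expected density of this intersection is the square of the density of $\mathcal U$. After $r$ suitable choices, the density is at most $2^{-2^r}<2^{-m}$, so no labelling is missing. This proves the claim.

**The TT-QNN.** Reserve $r$ cells in (2) and set their step angles to zero, which makes their qubits plain. Unused plain qubits get input $|0\rangle$ and angle zero. On the other cells, use the construction of Appendix B with $k=1$. This gives $m=(2-1/s)n\log n-O_s(n\log\log n)$ for every fixed $s$.

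**The SC-QNN.** Fix $s\ge1$ and put $K=\lfloor\max(n_c-1-r,0)/(s+2)\rfloor$. Start qubit 1 in $|0\rangle$, with first-layer angle zero. All step angles not specified below are zero. After the CNOT from the chain, qubit 1 has Bloch vector $(y,0)$, where $y$ is the product of the chain's plain factors.

Divide the next $K(s+2)$ steps into $K$ *segments*. If $K>0$, a fixed rotation by $-\pi/4$ brings the Bloch vector to $(y,y)/\sqrt2$ before the first segment. Number the controls in a segment $0,\dots,s+1$, and choose them as follows.

- Control $0$ has a random real input and first-layer angle zero.
- Controls $1,\dots,s$ have random real inputs and free first-layer angles $\theta_1,\dots,\theta_s$.
- The first $s+1$ step angles are $\gamma_0,\dots,\gamma_{s-1},\gamma_s-\pi/2$, with $\gamma$ free.
- Control $s+1$ has input $|+\rangle$ and first-layer angle zero.

By (1), the last CNOT of the segment leaves the vector $(0,yG/\sqrt2)$. Here $G$ is the $z$-coordinate obtained from $(1,1)$ by the first $s+1$ steps with angles $\gamma_0,\dots,\gamma_s$. Fix the following rotation at $\pi/4$ if another segment follows, and at $\pi/2$ otherwise. All qubits other than qubit 1 and the segments' controls are then plain, and

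$$F=2^{-K/2}\prod_{\text{segments}}G\ \prod_{q\text{ plain}}(z_q\cos\theta_q+x_q\sin\theta_q).$$

We check that $G$ is regular in its $2s+1$ angles. At $\gamma=0$, it is the product of the rotated $z$-coordinates of controls $0,\dots,s$.

First put control $0$ in $|+\rangle$, at most one other control in $|1\rangle$, and the rest in $|0\rangle$. These $s+1$ inputs have zero $\theta$-gradient, and their $\gamma$-gradients are the vectors (3). Next put one control $i\ge1$ in $|+\rangle$ and the rest in $|0\rangle$. The $\theta$-gradient is then the $i$-th basis vector.

The $2s+1$ gradients are therefore independent. At each of these inputs $G$ vanishes, and rotating the $|+\rangle$ qubit changes $G$ to first order. So $G$ is regular. A plain factor is regular as well, with $d=1$.

Apply Lemmas A.5 and A.6 separately to the segments and to the $n-1-r-K(s+2)$ unreserved plain qubits. The product of the two codes is a code. Using $t\log t\ge t\log n-n$ for $0\le t\le n$, we obtain

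$$m=\Big(n+\frac{s-1}{s+2}\,n_c\Big)\log n-O_s(n\log\log n).$$

Letting $s$ grow completes the proof. ∎

## F The Proofs of Theorems 4.1 and 4.2

We use Lemmas F.1 and F.2, which are proved at the end. By (U), a maximal $\eta$-separated set $\mathcal N$ has size at most $2^{(1+\tau)M}$. Every classifier is within distance $\eta$ of a member of $\mathcal N$.

**Proof of Theorem 4.1.** Fix $\varepsilon\in[0,\frac12)$. A given classifier has training error at most $\varepsilon$ with probability

$$p=\Pr[\mathrm{Bin}(S,\tfrac12)\le\varepsilon S]=2^{-S(1-H(\varepsilon))+o(S)}.$$

If $\lambda(1-H(\varepsilon))<1$, then (L) gives a code with $|\mathcal C|p\to\infty$. By Lemma F.1, $\Pr[\mathrm{err}\le\varepsilon]\to1$.

If $\lambda(1-H(\varepsilon))>1$, choose $\eta',\tau>0$ with $\varepsilon+\eta'<\frac12$ and $\lambda(1-H(\varepsilon+\eta'))>1+\tau$. Take $\eta$ from Lemma F.2. Outside an event of probability $o(1)$, the inequality $\mathrm{err}\le\varepsilon$ implies that a member of $\mathcal N$ has training error at most $\varepsilon+\eta'$. By the union bound, this has probability $o(1)$.

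These two statements give both parts of the theorem. ∎

**Proof of Theorem 4.2.** For $\lambda<1$, property (L) gives a code $\mathcal C$ with $|\mathcal C|/2^S\to\infty$. Draw the teacher uniformly from $\mathcal C$.

Fix $t>0$. Suppose a predictor has correlation at least $t$ in absolute value with $J$ members of $\mathcal C$. Cauchy–Schwarz, applied to their signed sum, gives $J^2t^2\le J+J^2n^{-2}$. Hence $J\le2/t^2$ for large $n$.

Once the training inputs and the learner's randomness are fixed, the learner has at most $2^S$ possible outputs. Its absolute correlation with the teacher therefore reaches $t$ with probability at most $2^{S+1}/(t^2|\mathcal C|)\to0$. This proves part 1.

For part 2, fix $\varepsilon\in(1-2^{-1/\lambda},1)$. A classifier with test error at least $\varepsilon$ makes at most $\eta'S$ training errors with probability at most

$$2^{SH(\eta')}(1-\varepsilon)^{(1-\eta')S}.$$

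Since $\lambda\log\frac1{1-\varepsilon}>1$, the union bound over $\mathcal N$ tends to zero for small $\eta'$ and $\tau$. By Lemma F.2, with probability tending to one, every classifier that fits the sample then has test error at most $\varepsilon+\eta$. The value of $\eta$ can be taken arbitrarily small. ∎

**Lemma F.1.** *Consider $S=O(n\log n)$ random inputs with random labels, and let $p$ be as above. The probability that no member of a code $\mathcal C$ has training error at most $\varepsilon$ is at most $1/(|\mathcal C|p)+o(1)$.*

*Proof.* Let $h,h'\in\mathcal C$ be distinct and let $y$ be a random label. The pair $(yh,yh')$ takes the value $(\sigma,\sigma')$ with probability

$$\tfrac14\big(1+\sigma\sigma'\,\mathbb E\,hh'\big)\le\tfrac14(1+n^{-2}).$$

Both classifiers therefore succeed with probability at most $(1+n^{-2})^Sp^2=(1+o(1))p^2$. Apply Chebyshev's inequality to the number of successful members. ∎

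**Lemma F.2.** *Let $S=\Theta(n\log n)$ and $\eta'>0$. For all sufficiently small fixed $\eta>0$, with probability tending to one, any two classifiers at distance at most $\eta$ disagree on at most $\eta'S$ training inputs.*

*Proof.* Consider the sets of inputs on which two classifiers disagree. By Lemma A.1, they have at most $n^{Cn}$ distinct intersections with any $2n^2$ inputs, where $C$ is an absolute constant.

Draw $T=n^2$ independent inputs. By the Vapnik–Chervonenkis inequality [18], the probability that the empirical frequency of some such set differs from its probability by more than $\eta$ is at most

$$4n^{Cn}e^{-T\eta^2/8}\to0.$$

We may thus assume that every disagreement set of probability at most $\eta$ contains at most $2\eta T$ of these inputs.

Obtain the training inputs by sampling $S$ of the $T$ inputs without replacement. This gives the correct distribution. A fixed subset of density at most $2\eta<1$ contains more than $\eta'S$ training inputs with probability at most $2^S(2\eta)^{\eta'S}$. The union bound is $n^{Cn}2^S(2\eta)^{\eta'S}$, which tends to zero when $\eta$ is small. ∎
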